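# Saturation of Worst-Case Rates for Bayesian Semilinear PDEs with Non-Smooth Non-linearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the source $f$ in $-\Delta u+c(x,u)=f$ from an observation of $u$ in white noise of level $n^{-1/2}$, on a bounded smooth domain in $\mathbb R^d$. Tienstra and Hastermann treat such problems with an early-stopped Gaussian prior on $v=-\Delta u$. We prove two limits on what smoothness of $f$ can achieve when the known non-linearity $c$ is not smooth.

First, let $c$ be $\gamma$-Hölder in $u$ with $0<\gamma<1$, and take the risk over all solutions whose source lies in the unit ball of $H^\beta$. The worst-case minimax rate is, up to logarithms, $n^{-b/(2b+4+d)}$ with $b=\min\{\beta,2\gamma/(1-\gamma)\}$. For one fixed $c$, the saturated exponent cannot be improved even if $f$ is a known $C^\infty$ function times an unknown number. This $c$ depends on $x$, and its equation has many solutions for the same source.

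Second, for the uniquely solvable equation $-\Delta u+\max(u,0)=f$, the minimax exponent tends to $1/2$ as $\beta\to\infty$, but centred Gaussian priors on $v$ saturate at the exponent $3/(14+2d)$. For any collection of $\exp(n^{o(1)})$ covariance operators there is a fixed $C^\infty$ source at which no data-driven choice of covariance and scale has a larger exponent. Every smaller exponent is attained.

## 1 Introduction

A non-linear inverse problem for a partial differential equation (PDE) can often be reduced to a linear one. One estimates a derivative of the solution with a conjugate Gaussian prior and then reads the parameter off the equation. This method is due to Koers, Szabó and van der Vaart [15]. Tienstra and Hastermann [25] tune the prior by early stopping and extend the method to semilinear equations whose non-linearity has only a modulus of continuity. Their rates are governed by the smoothness of the estimated derivative.

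In this paper we ask how far the rates can be improved when the parameter itself is smooth. We consider the problem of inferring $f$ from
$$Y_n=u+n^{-1/2}\Xi, \tag{1}$$
where $\Xi$ is Gaussian white noise on $L^2(\mathcal O)$ and
$$-\Delta u+c(x,u)=f\ \text{ in }\mathcal O,\qquad u=0\ \text{ on }\partial\mathcal O. \tag{2}$$
Here $\mathcal O\subset\mathbb R^d$, $d\ge1$, is a bounded smooth domain. The function $c$ is known. For some $0<\gamma\le1$ it belongs to the class $\mathcal C_\gamma$ of continuous functions on $\overline{\mathcal O}\times\mathbb R$ with
$$c(x,0)=0,\qquad |c(x,\xi)-c(x,\xi')|\le|\xi-\xi'|^\gamma .$$

**Example 1.1.** Write $u_+=\max(u,0)$. The standard non-smooth semilinear equation, see [8], is
$$-\Delta u+u_+=f\ \text{ in }\mathcal O,\qquad u=0\ \text{ on }\partial\mathcal O. \tag{3}$$
Its non-linearity belongs to $\mathcal C_1$. It has exactly one solution for each $f\in L^2(\mathcal O)$, the minimiser of a strictly convex energy.

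### 1.1 Statistical Model and Bayesian Approach

Let $U=H^2(\mathcal O)\cap H^1_0(\mathcal O)$. Every $u\in U$ determines its source $F(u)=-\Delta u+c(\cdot,u)$. For $\beta>0$ we define
$$\mathcal U_\beta(c)=\{u\in U:\|F(u)\|_{H^\beta}\le1\},\qquad R_n(c,\beta)=\inf_{\hat f}\sup_{u\in\mathcal U_\beta(c)}\mathbb E_u\|\hat f-F(u)\|_{L^2},$$
where the infimum is over all estimators. This definition does not require (2) to be uniquely solvable. All our rates have the form
$$\epsilon_n(s)=n^{-s/(2s+4+d)},$$
which is the minimax rate for an $H^s$ source in the Poisson equation.

Let $\mathcal K$ be the inverse of $-\Delta$ with Dirichlet conditions. The method of [15, 25] puts a prior $\mathcal N(0,\tau^2C)$ on $v=-\Delta u$ and computes the posterior in the linear model $Y_n=\mathcal Kv+n^{-1/2}\Xi$. It then pushes this posterior forward by the solution map
$$e(v)=F(\mathcal Kv)=v+c(\cdot,\mathcal Kv).$$

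### 1.2 Main Contributions and Outline

Put $\beta_*=2\gamma/(1-\gamma)$, with $\beta_*=\infty$ if $\gamma=1$. Our contributions are the following.

**(C1)** For $0<\gamma<1$ we construct one $c\in\mathcal C_\gamma$ and one $\chi\in C_c^\infty(\mathcal O)$ for which the number $\vartheta$ in $f=\vartheta\chi$ cannot be estimated, uniformly over the solutions of (2), faster than
$$\epsilon_n(\beta_*)=n^{-2\gamma/(4+d(1-\gamma))},$$
up to logarithms (Theorem 3.1). For $\gamma=1/2$ and $d=3$ this rate is $n^{-2/11}$. The non-linearity depends on $x$, and the equation has many solutions for one source.

**(C2)** The exponent in (C1) is sharp. For every $\beta>0$, the quantity $\sup_{c\in\mathcal C_\gamma}R_n(c,\beta)$ is of order $\epsilon_n(\beta\wedge\beta_*)$, up to logarithms when $\beta>\beta_*$ (Corollary 3.1). In the worst case, one unknown number is therefore as hard to estimate as an unknown function of smoothness $\beta_*$.

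**(C3)** For equation (3), the map $e$ is bi-Lipschitz and the minimax rate is $\epsilon_n(\beta)$ for every $\beta$. Nevertheless, given $\exp(n^{o(1)})$ centred Gaussian priors on $v$, each with a free scale, there is a fixed $f_0\in C_c^\infty(\mathcal O)$ at which none of the posteriors contracts polynomially faster than $\epsilon_n(3/2)$ (Theorem 4.1). The bound holds for all priors and scales simultaneously, so it covers every stopping rule. The threshold $3/2$ is sharp (Proposition 4.1).

These results do not conflict with [25], where smoothness is assumed of $v$. They show that this assumption cannot be moved to $f$. In (C3) the obstruction lies in the Gaussian prior on $v$, while in (C1) it applies to every method.

Section 2 collects background. Section 3 proves (C1) and (C2), Section 4 proves (C3), and Section 5 concludes. Appendix A states the results taken from the literature, and Appendix B proves a gluing lemma.

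### 1.3 Previous Work

For the Schrödinger equation, minimax rates are attained by penalised least squares [20], by linearisation [15], and, up to logarithms, by adaptive priors on the parameter [13]. These rates keep improving with the smoothness of the parameter. Early stopping for the prior scale was studied in [24] and combined with linearisation in [25], which gives no lower bounds. We are not aware of an earlier saturation result for the minimax rate in (2).

The statistical part of Theorem 3.1 follows the method of two mixtures for non-smooth functionals, see Lepski, Nemirovski and Spokoiny [17] and Cai and Low [6]. Our mixtures use the smoothing property of Gaussians on lattices, familiar from [19]. The new difficulty is that all functions in a mixture must solve the same PDE exactly. We achieve this with dead cores, a phenomenon studied in [3], and with an energy method of the kind developed in [4]. The upper bound uses the idea of determining modes [10].

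Lower bounds for a given Gaussian prior go back to Castillo [7]. Linear estimators are known to be suboptimal for functions with edges [16]. Agapiou and Wang [2] and Giordano, Ray and Schmidt-Hieber [12] prove lower bounds for arbitrary Gaussian priors under direct observations. These are worst-case bounds over a class, and they do not cover hyperparameters chosen from the data; see also the discussion in [21]. Abraham and Deo [1] allow a hyperprior within a particular family of priors.

Theorem 4.1 allows arbitrary covariances and arbitrary selection rules, and it holds at a fixed truth. Its proof uses averaging over translations, as in [14], and approximation from a finite collection of subspaces, as in [23].

### 1.4 Notation

We write $\|\cdot\|$ for the $L^2$ norm and the operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\operatorname{dist}$ for distance in $L^2$. We put $Q(s)=[-s,s]^d$, and $\varphi_s$ is the density of $\mathcal N(0,s^2)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$ or on the length scales of the argument.

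## 2 Background Theory

### 2.1 Linearisation of semilinear equations

For $c\in\mathcal C_\gamma$, Hölder's inequality gives
$$\|c(\cdot,u)-c(\cdot,u')\|\lesssim\|u-u'\|^\gamma. \tag{4}$$
Hence $e$ has a modulus of continuity of order $t+t^\gamma$, as required in [25, Assumption 3.1(i),(ii)]. For $d\le3$, the function $(x,\xi;\zeta)\mapsto\zeta-c(x,\xi)$ also satisfies the structural conditions of [25, Assumption 2.1], with parameter space $L^2(\mathcal O)$ and $A=\mathrm{id}$. The model in [25] is written in terms of a forward map $f\mapsto u_f$. However, these conditions do not imply unique solvability, and the transfer of rates uses only $e$. We return to this point in Remark 3.2.

For equation (3), put $w=\mathcal K(v-v')$. Monotonicity of $u_+$ gives $\|\nabla w\|^2\le\langle e(v)-e(v'),w\rangle$. Thus $\|w\|\lesssim\|e(v)-e(v')\|$, and with (4) we obtain
$$\|e(v)-e(v')\|\asymp\|v-v'\|. \tag{5}$$

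### 2.2 Approximation by piecewise polynomials

For small $\rho$, take a maximal family of disjoint balls $B(x_i,\rho)\subset\mathcal O$, and divide $\mathcal O$ into the Voronoi cells $\mathcal O_i$ of the centres. Every point of $\mathcal O$ lies in a ball of radius $\rho$ contained in $\mathcal O$. Hence $B(x_i,\rho)\subset\mathcal O_i\subset B(x_i,3\rho)$.

Fix $k\ge1$. Let $W_\rho$ be the space of functions that are polynomials of degree at most $k$ on each cell. Then $\dim W_\rho\asymp\rho^{-d}$.

**Lemma 2.1.**

(a) If $0<s\le k+1$, then $\operatorname{dist}(g,W_\rho)\lesssim\rho^s\|g\|_{H^s}$.

(b) If $q\in W_\rho$ and $q=-\Delta w+z$ with $w\in H^2(\mathcal O)$, then $\|q\|\lesssim\rho^{-2}\|w\|+\|z\|$.

*Proof.* For (a), extend $g$ to $\mathbb R^d$ and apply (A1) on the balls $B(x_i,3\rho)$, which have bounded overlap.

For (b), let $\zeta_i$ be a fixed smooth non-negative bump, rescaled to $B(x_i,\rho)$. Equivalence of norms on polynomials gives
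$$\|q\|_{L^2(\mathcal O_i)}^2\lesssim\int\zeta_iq^2=\int z\zeta_iq-\int w\Delta(\zeta_iq)\lesssim\big(\|z\|_{L^2(\mathcal O_i)}+\rho^{-2}\|w\|_{L^2(\mathcal O_i)}\big)\|q\|_{L^2(\mathcal O_i)}.$$
Sum over $i$ and apply the Cauchy–Schwarz inequality. ∎

### 2.3 Gaussian posteriors with a varying scale

Let $C=S^2$ be a trace-class covariance operator on $L^2(\mathcal O)$, with $S\ge0$. Let $P$ be an orthogonal projection, possibly the identity. Under the prior $\mathcal N(0,\tau^2C)$, the posterior of $v$ given $PY_n$ is $\mathcal N(B_\tau Y_n,\Gamma_\tau)$, where
$$\Gamma_\tau=S(\tau^{-2}+nS\mathcal KP\mathcal KS)^{-1}S,\qquad B_\tau=n\Gamma_\tau\mathcal KP,\qquad\Gamma_0=0 .$$
The operator $\Gamma_\tau$ is non-decreasing in $\tau$, and both $\operatorname{tr}\Gamma_\tau$ and $B_\tau Y_n$ are continuous in $\tau$. We do not assume that $C$, $P$ and $\mathcal K$ commute.

**Lemma 2.2.** There is a universal constant $C_0$ such that the following hold for all $\delta,x,\eta>0$.

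(a) $\|B_\tau-B_{\tau'}\|_{\rm HS}^2\le n\,|\operatorname{tr}\Gamma_\tau-\operatorname{tr}\Gamma_{\tau'}|$.

(b) With probability at least $1-\exp(-x^2/2)$, we have $n^{-1/2}\|B_\tau\Xi\|\le(C_0+x)\delta$ for all $\tau$ with $\operatorname{tr}\Gamma_\tau\le\delta^2$.

(c) If $\operatorname{tr}\Gamma_\tau\ge\delta^2$, every ball of radius $\eta\delta$ has posterior mass at most $2\eta$.

*Proof.* (a) With $X=\sqrt n\,P\mathcal KS$ we have
$$nP\mathcal K\Gamma_\tau\mathcal KP=X(\tau^{-2}+X^*X)^{-1}X^*\le I.$$
For $\tau'\le\tau$, the operator $\Sigma=\Gamma_\tau-\Gamma_{\tau'}$ satisfies $0\le\Sigma\le\Gamma_\tau$. Hence $\|\Sigma^{1/2}\mathcal KP\|^2\le1/n$, and $\|n\Sigma\mathcal KP\|_{\rm HS}^2\le n\operatorname{tr}\Sigma$.

(b) Parametrise $Z_t=n^{-1/2}B_\tau\Xi$ by $t=\operatorname{tr}\Gamma_\tau\le\delta^2$. By (a) and Gaussianity, $\mathbb E\|Z_t-Z_{t'}\|^4\le3|t-t'|^2$. Dyadic chaining gives
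$$\mathbb E\sup_t\|Z_t\|\le\sum_{j\ge0}(2^j\cdot3\delta^44^{-j})^{1/4}=C_0\delta.$$
Now apply (A3) to the variables $\langle Z_t,h\rangle$ with $\|h\|\le1$, whose variances are at most $\delta^2$.

(c) By (A3) it suffices to consider a ball centred at the mean. Let $Z\sim\mathcal N(0,\Gamma_\tau)$, and let $\lambda_i$ be the eigenvalues of $\Gamma_\tau$. Then
$$\mathbb E\exp(-s\|Z\|^2)=\prod_i(1+2s\lambda_i)^{-1/2}\le(2s\delta^2)^{-1/2}.$$
Apply Markov's inequality with $s=1/(2\eta^2\delta^2)$. ∎

## 3 General Theoretical Results

We first prove the upper bound, which identifies the threshold $\beta_*$. We then construct a non-linearity for which this threshold cannot be passed.

**Proposition 3.1.** Let $0<\gamma\le1$ and $\beta>0$.

(i) Uniformly over $c\in\mathcal C_\gamma$, we have $R_n(c,\beta)\lesssim\epsilon_n(\beta\wedge\beta_*)$.

(ii) If $c\in\mathcal C_\gamma$ and $c(x,\xi)=0$ for all $\xi\le0$, then $R_n(c,\beta)\gtrsim\epsilon_n(\beta)$.

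*Proof.* (i) Put $b=\beta\wedge\beta_*$. For $u,u'\in\mathcal U_\beta(c)$, let $w=u-u'$ and $g=F(u)-F(u')$. Take $k\ge\beta$ and apply Lemma 2.1 to the projection of $g$ onto $W_\rho$. Together with (4), this gives
$$\|g\|\le C_1\big(\rho^\beta+\rho^{-2}\|w\|+\|w\|^\gamma\big). \tag{6}$$

Let $P$ project onto the Dirichlet eigenfunctions with eigenvalue at most $2C_1\rho^{-2}$. Its rank is $O(\rho^{-d})$ by Weyl's law, and
$$\|w\|\le\|Pw\|+\rho^2\|\Delta w\|/(2C_1).$$
Bounding $\|\Delta w\|$ by (4) and (6), we obtain
$$\rho^{-2}\|w\|\le2\rho^{-2}\|Pw\|+\rho^\beta+C_2\|w\|^\gamma .$$
If the last term is at most half the left side, it can be absorbed. Otherwise $\|w\|^{1-\gamma}<2C_2\rho^2$. This is impossible for $\gamma=1$ and small $\rho$, and it gives $\|w\|^\gamma\lesssim\rho^{\beta_*}$ for $\gamma<1$. In all cases, (6) yields
$$\|g\|\lesssim\rho^b+\rho^{-2}\|Pw\|. \tag{7}$$

Fix a countable $L^2$-dense subset of $\mathcal U_\beta(c)$. Let $\hat u$ be its first element that minimises $\|P(Y_n-\hat u)\|$ to within $n^{-1/2}$. Then $\|P(\hat u-u)\|\le n^{-1/2}(2\|P\Xi\|+1)$. By (7), the risk of $F(\hat u)$ is $O(\rho^b+n^{-1/2}\rho^{-2-d/2})$. Take $\rho=n^{-1/(2b+4+d)}$.

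(ii) Fix a non-zero $\chi\ge0$ in $C_c^\infty(\mathcal O)$ and put $\rho=n^{-1/(2\beta+4+d)}$. Place $m\asymp\rho^{-d}$ disjoint smooth bumps $\zeta((\cdot-x_i)/\rho)$ in a ball on which $\chi$ is bounded away from zero. For $\sigma\in\{\pm1\}^m$, set
$$u_\sigma=\eta\Big(-\chi+\rho^{\beta+2}\sum_i\sigma_i\zeta((\cdot-x_i)/\rho)\Big).$$
For large $n$ these functions are non-positive, so $F(u_\sigma)=-\Delta u_\sigma$. They belong to $\mathcal U_\beta(c)$ if the constant $\eta>0$ is small. Changing one sign changes $u_\sigma$ by $O(n^{-1/2})$ in norm and its source by order $\rho^{\beta+d/2}$. These changes have disjoint supports, so (A5) gives the claim. ∎

For the rest of this section, $0<\gamma<1$. We will choose the solutions first and define $c$ from them. This requires care: wherever two solutions take the same value, the difference of their Laplacians must cancel the difference of their sources. The following definition quantifies this requirement.

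**Definition 3.1.** A *pair* $(w,p)$ consists of a function $w\in C^1(\mathbb R^d)$ with continuous distributional Laplacian and a function $p\in C(\mathbb R^d)$. It is *$H$-admissible* if $|\Delta w+p|\le H|w|^\gamma$ everywhere. A set of pairs is *$H$-compatible* if the difference of any two members is $H$-admissible.

For a finite $H$-compatible set $\mathcal G$, McShane's extension formula [18] defines
$$c_{\mathcal G}(x,\xi)=\inf_{(w,p)\in\mathcal G}\big\{\Delta w(x)+p(x)+H|\xi-w(x)|^\gamma\big\}. \tag{8}$$
This function is continuous, and it is $\gamma$-Hölder in $\xi$ with constant $H$. By compatibility, every $(w,p)\in\mathcal G$ satisfies $-\Delta w+c_{\mathcal G}(\cdot,w)=p$.

We also record a scaling rule. If $(w,p)$ is $H$-admissible, $a\in\mathbb R$ and $h>0$, then
$$\big(a\,w(\cdot/h),\ ah^{-2}p(\cdot/h)\big)\quad\text{is }|a|^{1-\gamma}h^{-2}H\text{-admissible}. \tag{9}$$

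The next lemma cuts off one member of a compatible set while keeping compatibility with all the others.

**Lemma 3.1 (Gluing).** Let $H\ge1$, and let $\mathcal G$ be an $H$-compatible set of at most $m$ pairs. Suppose that $\mathcal G$ contains $(0,0)$ and $(g,0)$, where $0\le g\le1$. Then there is a pair $(\phi,0)$ with
$$0\le\phi\le g,\qquad\phi=g\text{ on }Q(1/2),\qquad\operatorname{supp}\phi\subset Q(3/4),$$
such that $\mathcal G\cup\{(\phi,0)\}$ is $C(d,\gamma)m^2H$-compatible.

The proof is in Appendix B. We use the lemma to split a function into local pieces whose heights can be varied independently over a range of integers.

**Proposition 3.2 (Partition into compatible pieces).** There is a constant $C_*=C_*(d,\gamma)$ with the following property. Let $\psi\in C_c^\infty(\mathbb R^d)$ satisfy $0\le\psi\le1$ and $|\Delta\psi|\le\psi^\gamma$, and let $N\ge2$ be an integer. Then there are functions $\phi_\nu\ge0$, $\nu\in\mathbb Z^d$, supported in $\nu+Q(3/4)$ and with $\sum_\nu\phi_\nu=\psi$, such that
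$$\Big(\sum_\nu(t_\nu+\theta\sqrt2)\phi_\nu,\ \theta\psi\Big) \tag{10}$$
is an $N^{C_*}$-admissible pair for all integers $t_\nu,\theta\in[-N,N]$.

*Proof.* Let $Z_1,\dots,Z_J$, with $J=2^d$, be the residue classes of $\mathbb Z^d$ modulo $2$. Within one class, the cubes $\nu+Q(3/4)$ are at least $1/2$ apart. We construct the functions one class at a time and write $\Phi_i=\sum_{\nu\in Z_i}\phi_\nu$.

Given $\Phi_1,\dots,\Phi_j$, let $\mathcal A_j(N)$ be the set of pairs
$$\Big((s+\theta\sqrt2)\psi+\sum_{i\le j}t_i\Phi_i,\ \theta\psi\Big),\qquad s,\theta,t_i\in\mathbb Z\cap[-N,N].$$
We prove by induction on $j$ that there is $C_j=C_j(d,\gamma)$ such that, for every $N\ge2$, the functions of the first $j$ classes can be chosen with two properties:

1. The remainder $g_j=\psi-\sum_{i\le j}\Phi_i$ is non-negative and vanishes on $\nu+Q(1/2)$ for all $\nu\in Z_1\cup\dots\cup Z_j$.
2. Every element of $\mathcal A_j(N)$ is $N^{C_j}$-admissible.

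Let $j=0$ and $(s,\theta)\ne(0,0)$. Since $|s^2-2\theta^2|\ge1$, we have $|s+\theta\sqrt2|\ge1/(3N)$. Therefore
$$|(s+\theta\sqrt2)\Delta\psi+\theta\psi|\le4N\psi^\gamma\le12N^2|(s+\theta\sqrt2)\psi|^\gamma,$$
and we may take $C_0=6$.

For the step from $j-1$ to $j$, apply the induction hypothesis with $2N^2$ in place of $N$. With the resulting functions, set
$$\mathcal G=\{\pi/t:\ \pi\in\mathcal A_{j-1}(N),\ t=1,\dots,N\}.$$
A difference of two members is $(t'\pi-t\pi')/(tt')$, whose numerator lies in $\mathcal A_{j-1}(2N^2)$. By (9), $\mathcal G$ is $(2N^2)^{C_{j-1}}$-compatible. It has at most $N(2N+1)^{j+1}$ members, among them $(0,0)$ and $(g_{j-1},0)$.

For each $\nu\in Z_j$, let $\phi_\nu$ be given by Lemma 3.1, translated to $\nu$, with $g=g_{j-1}$. Then $0\le\Phi_j\le g_{j-1}$, and property 1 follows. Near any point, $\Phi_j$ agrees with one of the $\phi_\nu$. Hence $\mathcal G\cup\{(\Phi_j,0)\}$ is $H'$-compatible, where $H'$ is bounded by a fixed power of $N$.

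An element of $\mathcal A_j(N)$ with $t_j\ne0$ equals $t_j((\Phi_j,0)-\pi)$ for some $\pi\in\mathcal G$, so it is $NH'$-admissible. Elements with $t_j=0$ are covered by the induction hypothesis. This proves property 2.

The cubes $\nu+Q(1/2)$ cover $\mathbb R^d$, so $g_J=0$. Finally, near any point at most one function of each class is non-zero. Thus (10) agrees locally with an element of $\mathcal A_J(N)$. ∎

**Theorem 3.1 (Lower bound for a single amplitude).** Let $0<\gamma<1$. There are $c\in\mathcal C_\gamma$ with $c(x,\xi)=0$ for $\xi\le0$, a non-zero $\chi\in C_c^\infty(\mathcal O)$, a constant $\kappa$, and numbers $\vartheta_n\to0$ with
$$\vartheta_n\gtrsim(\log n)^{-\kappa}\,n^{-2\gamma/(4+d(1-\gamma))},$$
for which the following holds. For large $n$ there are finitely supported distributions on
$$\{u\in U:F(u)=0\}\qquad\text{and}\qquad\{u\in U:F(u)=\vartheta_n\chi\}$$
such that the total variation distance between the two resulting laws of $Y_n$ tends to zero.

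*Proof.* **Step 1: solutions at one scale.** After a translation, $[0,s_0]^d\subset\mathcal O$ for some $s_0>0$. Let $0\le\chi_0\le1$ be smooth and positive exactly on $(0,s_0)^d$. Put $\chi=\chi_0^k$ with an integer $k\ge2/(1-\gamma)$. Then $|\Delta\chi|\lesssim\chi_0^{k-2}\le\chi^\gamma$.

For large integers $l$, put
$$a_l=8^{-l}l^{-2},\qquad H_l=(3l^2)^{C_*}.$$
Let $h_l$ be the smallest number with $s_0/h_l\in\mathbb N$ and $H_la_l^{1-\gamma}h_l^{-2}\le1/6$. Thus
$$h_l^2\asymp H_la_l^{1-\gamma}\to0. \tag{11}$$
For all $l\ge l_0$, with $l_0$ large, Proposition 3.2 applies to $\psi=\chi(h_l\,\cdot)$ and $N=3l^2$.

The pairs $(u,f)$ of *level $l$* are given by
$$u=a_l\sum_\nu(t_\nu+\theta\sqrt2)\,\phi_\nu(\cdot/h_l),\qquad f=\theta\,a_lh_l^{-2}\chi, \tag{12}$$
with integers $t_\nu\in[l^2,3l^2]$ and $\theta\in\{0,1\}$. There are finitely many of them. By (9), together with $(0,0)$ they form a $\frac16$-compatible set. In the rest of this proof we use only that it is $\frac13$-compatible. Since $\phi_\nu\ge0$ and $\sum_\nu\phi_\nu=\psi$, we also have
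$$8^{-l}\chi\le u\le4\cdot8^{-l}\chi. \tag{13}$$
In particular, $u$ has compact support in $\mathcal O$ and belongs to $U$.

**Step 2: one non-linearity for all scales.** Let $(u,f)$ have level $l$ and $(u',f')$ level $l'>l$. By (13), $0\le u'\le u/2$. Hence
$$|(\Delta u+f)-(\Delta u'+f')|\le\tfrac13\big(u^\gamma+(u')^\gamma\big)\le\tfrac13(2^\gamma+1)(u-u')^\gamma\le(u-u')^\gamma .$$
The set $\mathcal G$ consisting of $(0,0)$ and the pairs of all levels is therefore $1$-compatible.

Define $c(x,\xi)=c_{\mathcal G}(x,\xi_+)$ by (8), with $H=1$. As $l\to\infty$, both $u$ and $\Delta u+f$ tend to zero uniformly. Since $(0,0)\in\mathcal G$, the infimum is a uniform limit of finite minima and is continuous. Thus $c\in\mathcal C_\gamma$, it vanishes for $\xi\le0$, and $F(u)=f$ for every pair (12).

**Step 3: choice of the level.** Let $l=l(n)$ be the smallest level with
$$n\,l^2a_l^2(3h_l/2)^d\le1, \tag{14}$$
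and put $\vartheta_n=a_lh_l^{-2}$. Then $l\asymp\log n$. The left side of (14) changes by a bounded factor between consecutive levels, so it is of order one. By (11), up to powers of $\log n$, the number $a_l$ is of order $n^{-2/(4+d(1-\gamma))}$. Since $\vartheta_n\asymp a_l^\gamma/H_l$, it has the stated size.

**Step 4: the two mixtures.** Let $\mathcal I=\{\nu:\phi_\nu\ne0\}$, so that $|\mathcal I|\lesssim h_l^{-d}\le\exp(O(l))$. Define $T:\mathbb R^{\mathcal I}\to L^2(\mathcal O)$ by
$$T\alpha=a_l\sum_\nu\alpha_\nu\phi_\nu(\cdot/h_l).$$
Since $\sum_\nu\phi_\nu\le1$, we have $(\sum_\nu\alpha_\nu\phi_\nu)^2\le\sum_\nu\alpha_\nu^2\phi_\nu$. Thus $\|T\|^2\le a_l^2(3h_l/2)^d$, and (14) gives $l^2TT^*\le n^{-1}I$.

Let $X=\alpha+lG$, where $G$ is standard normal in $\mathbb R^{\mathcal I}$. If $\Xi'$ is an independent white noise, then
$$TX+(n^{-1}I-l^2TT^*)^{1/2}\Xi'$$
has the law of the observation (1) with $u=T\alpha$. It therefore suffices to compare laws of $X$.

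For $\theta\in\{0,1\}$, draw the $\alpha_\nu$ independently from $\mathbb Z+\theta\sqrt2$, with weights proportional to $\varphi_l(\alpha_\nu-2l^2)$. Completing the square shows that each coordinate of $X$ has density
$$\varphi_{\sqrt2\,l}(x-2l^2)\ \frac{\sum_{a\in\mathbb Z+\theta\sqrt2}\varphi_{l/\sqrt2}(a-x/2-l^2)}{\sum_{a\in\mathbb Z+\theta\sqrt2}\varphi_l(a-2l^2)} .$$
By Poisson summation, $\sum_{j\in\mathbb Z}\varphi_s(j+y)=1+O(\exp(-2\pi^2s^2))$, uniformly in $y$ and $s\ge1$. The fraction is therefore $1+O(\exp(-\pi^2l^2))$, uniformly in $x$ and for both values of $\theta$. The two laws of $X$ have total variation distance $O(|\mathcal I|\exp(-\pi^2l^2))=o(1)$.

Finally, condition on $t_\nu=\alpha_\nu-\theta\sqrt2\in[l^2,3l^2]$ for all $\nu$. This changes each law by $O(|\mathcal I|\exp(-l^2/4))=o(1)$. The conditioned distributions of $u=T\alpha$ are supported on the solutions (12), with source $0$ for $\theta=0$ and source $\vartheta_n\chi$ for $\theta=1$. ∎

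**Corollary 3.1 (Worst-case minimax rate).** Let $0<\gamma<1$. The non-linearity of Theorem 3.1 satisfies
$$R_n(c,\beta)\asymp\epsilon_n(\beta)\quad\text{for }0<\beta\le\beta_*,$$
$$(\log n)^{-\kappa}\epsilon_n(\beta_*)\lesssim R_n(c,\beta)\lesssim\epsilon_n(\beta_*)\quad\text{for }\beta>\beta_*.$$
The same bounds hold for the supremum of $R_n(\cdot,\beta)$ over $\mathcal C_\gamma$.

*Proof.* Proposition 3.1 gives everything except the lower bound for $\beta>\beta_*$. For large $n$, both mixtures of Theorem 3.1 are supported in $\mathcal U_\beta(c)$. Given $\hat f$, decide between $0$ and $\vartheta_n\chi$ by choosing the nearer one. The two error probabilities sum to at least $1-o(1)$, and an error implies a loss of at least $\vartheta_n\|\chi\|/2$. ∎

**Remark 3.1.** The same testing argument shows that no posterior can concentrate within $\vartheta_n\|\chi\|/3$ of the true source, uniformly over these solutions. A confidence set with uniform coverage at least $3/4$ must contain both sources with probability at least $1/2-o(1)$ under some solution.

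A modulus of continuity does not explain this rate. If $F(u)-F(u')=\vartheta\chi$, testing against $\chi$ gives $|\vartheta|\lesssim\|u-u'\|+\|u-u'\|^\gamma$. A two-point argument thus yields at most $n^{-\gamma/2}$, which is polynomially smaller than $\vartheta_n$.

**Remark 3.2 (A single-valued forward map).** The lower bound persists in a model that assigns only one solution to each source. Since $s_0/h_l$ is an integer, $\nu\in\mathcal I$ implies $h_l\nu\in[0,s_0]^d$. On the cube $h_l(\nu+Q(1/5))$, the solution (12) equals $a_l(t_\nu+\theta\sqrt2)\chi$. It is smooth there, and its values near the centre determine $t_\nu$ and $\theta$.

Let $0\le\varrho_l\le1$ be smooth, supported in these cubes and positive at their centres. Replace each source $f$ of level $l$ by $f+\eta_l\varrho_lu$, where $0<\eta_l\le1/6$. Since $0\le u\le1$, each level together with $(0,0)$ remains $\frac13$-compatible. Step 2 then gives a new $c\in\mathcal C_\gamma$.

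Choose the $\eta_l$ successively, small enough and avoiding finitely many values. The new sources are then smooth, pairwise distinct, and within $a_lh_l^{-2}/l$ of the old ones in $C^l$. So $f\mapsto u$ is a function on this set of sources, and the testing argument applies unchanged. This does not make (2) uniquely solvable.

## 4 Example: Theoretical Results for Gaussian Priors

We now turn to equation (3). By Proposition 3.1, its minimax rate is $\epsilon_n(\beta)$ for every $\beta>0$. However, $v=f-u_+$ has a kink where $u$ crosses zero, and the position of the kink depends on $f$. We show that Gaussian priors on $v$ cannot follow it.

For $0<r\le1$, let $q_r$ solve
$$q_r''+\frac{d-1}{s}q_r'=r^2(q_r)_+\ \text{ on }[1/2,2],\qquad q_r(1)=0,\quad q_r'(1)=-1 .$$
Writing the left side as $s^{1-d}(s^{d-1}q_r')'$ shows that $q_r$ is positive to the left of $1$ and negative to the right. It therefore solves a linear equation on each side.

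Fix a non-negative $\zeta\in C_c^\infty(1/2,2)$ that equals one near $1$, and put $\Psi_r(x)=\zeta(|x|)q_r(|x|)$. Then $\Psi_r$ is $C^2$, and it is smooth up to the unit sphere from either side. The function
$$g_r=-\Delta\Psi_r+r^2(\Psi_r)_+$$
vanishes near the sphere, so it is smooth. All bounds on derivatives are uniform in $r$.

**Lemma 4.1.** Let $y$ be uniform on the unit ball. There is $c_0>0$ such that, for all $0<r\le1$, all $m\ge1$ and every subspace $E\subset L^2(\mathbb R^d)$ with $\dim E\le m$,
$$\mathbb P\Big(\operatorname{dist}\big((\Psi_r)_+(\cdot-y),E\big)\ge c_0m^{-3/(2d)}\Big)\ge\tfrac12 .$$

*Proof.* The radial derivative of $(\Psi_r)_+$ jumps by one across the unit sphere. Hence
$$\Delta(\Psi_r)_+=\sigma+G_r,$$
where $\sigma$ is surface measure and $G_r$ is radial, uniformly bounded and supported in $1/2\le|x|\le1$. By (A4) and polar coordinates, $|\hat\sigma(\xi)|+|\hat G_r(\xi)|\lesssim|\xi|^{-(d-1)/2}$. For large $\lambda$, the integral of $|\hat\sigma|^2$ over $\lambda\le|\xi|\le2\lambda$ is of order $\lambda$, while $\int|\hat G_r|^2\lesssim1$.

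Let $T_\lambda$ be the orthogonal projection onto frequencies $|\xi|\ge\lambda$, and put $\Theta=T_\lambda(\Psi_r)_+$. The preceding bounds give, for large $\lambda$,
$$\|\hat\Theta\|_\infty^2\lesssim\lambda^{-d-3},\qquad\|\Theta\|^2\gtrsim\lambda^{-3}.$$
For a unit vector $h$, Plancherel's theorem gives
$$\mathbb E\langle\Theta(\cdot-y),h\rangle^2\lesssim\|\Theta*h\|^2\lesssim\lambda^{-d-3}.$$
The projection of $\Theta(\cdot-y)$ onto $T_\lambda E$ therefore has expected squared norm $O(m\lambda^{-d-3})$. This is at most $\|\Theta\|^2/4$ if $\lambda$ is a large constant times $m^{1/d}$.

By Markov's inequality, $\operatorname{dist}(\Theta(\cdot-y),T_\lambda E)^2\ge\|\Theta\|^2/2$ with probability at least $1/2$. The claim follows because $T_\lambda$ is a contraction and commutes with translations. ∎

For each $n$, let $C_{n,1},\dots,C_{n,M_n}$ be trace-class covariance operators and $P_{n,1},\dots,P_{n,M_n}$ orthogonal projections on $L^2(\mathcal O)$, all chosen before the data are seen. Denote by $\Pi_{n,j,\tau}(\cdot\mid Y_n)$ the posterior of $f=e(v)$ given $P_{n,j}Y_n$ under the prior $v\sim\mathcal N(0,\tau^2C_{n,j})$.

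**Theorem 4.1 (Saturation of Gaussian linearisation).** Consider equation (3), and suppose that $\log M_n\le n^{o(1)}$. There is $f_0\in C_c^\infty(\mathcal O)$, depending on the collection of priors and projections but not on $n$, such that for every $\eta>0$
$$\max_{j\le M_n}\ \sup_{\tau\ge0}\ \Pi_{n,j,\tau}\Big(\|f-f_0\|\le n^{-\frac{3}{14+2d}-\eta}\ \Big|\ Y_n\Big)\longrightarrow0$$
in probability under $f_0$. For any given $\beta$, one can take $\|f_0\|_{H^\beta}\le1$.

*Proof.* **Step 1: a random truth.** Put $L=L_n=\lceil\log_2(n^3M_n)\rceil$, so that $L\to\infty$ and $L=n^{o(1)}$. Choose a positive non-increasing sequence $(A_i)$ that decays faster than every power of $i$ and satisfies $A_{L_n}\ge n^{-o(1)}$. For example, any positive multiple of $i^{-k_i}$ will do, where
$$k_i=\inf\big\{(\log n/\log L_n)^{1/2}:\ n\ge2,\ L_n\ge i\big\}.$$

Take disjoint balls $B(x_i,3r_i)$ with $r_i=r_1i^{-2}\le1$, all contained in a compact subset of $\mathcal O$. Let $y_1,y_2,\dots$ be independent and uniform on the unit ball, and set
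$$u_0=\sum_iA_i\Psi_{r_i}\Big(\frac{\cdot-x_i}{r_i}-y_i\Big),\qquad f_0=\sum_iA_ir_i^{-2}g_{r_i}\Big(\frac{\cdot-x_i}{r_i}-y_i\Big).$$
The summands have disjoint supports, so $u_0$ solves (3) with source $f_0$. The second series converges in every $C^k$, with deterministic bounds. A small multiple in the choice of $(A_i)$ gives $\|f_0\|_{H^\beta}\le1$. Write $v_0=-\Delta u_0=f_0-(u_0)_+$.

Let $\rho=n^{-1/(7+d)}$, let $W=W_\rho$ with $k=3$, and let $m=\dim W\asymp\rho^{-d}$. Then, with deterministic constants,
$$\operatorname{dist}(f_0,W)\lesssim\rho^4,\qquad\operatorname{dist}(u_0,W)\lesssim\rho^{7/2}. \tag{15}$$
The first bound is Lemma 2.1(a). For the second, approximate the $i$-th summand of $u_0$ by Taylor polynomials. The error is $O(A_ir_i^{-3}\rho^3)$ on the cells within $6\rho$ of its sphere, which have total volume $O(\rho)$. On the other cells it is $O(A_ir_i^{-4}\rho^4)$. These bounds are summable in $i$.

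**Step 2: distance from a fixed subspace.** Put
$$D=c_0A_Lr_L^{d/2}(3m)^{-3/(2d)}=n^{-o(1)}\rho^{3/2},\qquad\delta=D/L .$$
Let $E\subset L^2(\mathcal O)$ be a fixed subspace of dimension at most $3m$. Restrict $E$ to each of the first $L$ balls, rescale, and apply Lemma 4.1. Success in any one ball gives distance at least $D$, and the $y_i$ are independent. Hence
$$\mathbb P\big(\operatorname{dist}((u_0)_+,E)<D\big)\le2^{-L}. \tag{16}$$

**Step 3: a narrow posterior is biased.** In the notation of Section 2.3, call $(j,\tau)$ *narrow* if $\operatorname{tr}\Gamma_{j,\tau}\le\delta^2$. In that case $B=B_{j,\tau}$ satisfies $\|B\|_{\rm HS}\le\sqrt n\,\delta$, by Lemma 2.2(a). Its singular value decomposition gives $B=B'+B''$ with $\operatorname{rank}B'\le m$ and $\|B''\|\le\delta\sqrt{n/m}$. The space
$$E_B=W+\operatorname{ran}B'+B''W$$
has dimension at most $3m$ and does not depend on the $y_i$. By (15),
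$$\operatorname{dist}(Bu_0,E_B)\le\|B''\|\operatorname{dist}(u_0,W)\lesssim\delta\sqrt{n\rho^{7+d}}=\delta. \tag{17}$$

For each $j$, select one $\tau$ for each of the values $\operatorname{tr}\Gamma_{j,\tau}=i\delta^2/n$, $i=0,\dots,n$, that is attained. By continuity and Lemma 2.2(a), every narrow $B_{j,\tau}$ is within $\delta$ of a selected operator in norm.

There are at most $(n+1)M_n$ selected operators, and $(n+1)M_n2^{-L}\le2n^{-2}$. By (16) and the Borel–Cantelli lemma, we can fix the sequence $(y_i)$ so that $\operatorname{dist}((u_0)_+,E_B)\ge D$ for all large $n$ and all selected $B$. This fixes $f_0$. Since $W\subset E_B$, the bounds (15) and (17) give
$$\|B_{j,\tau}u_0-v_0\|\ge D-O(\delta+\rho^4)\ge\tfrac34D$$
for all large $n$ and all narrow $(j,\tau)$.

**Step 4: posterior mass.** Apply Lemma 2.2(b) with $x=L/8$. For large $n$, outside an event of probability at most $M_n\exp(-L^2/128)\to0$, we have $n^{-1/2}\|B_{j,\tau}\Xi\|\le D/4$ for all narrow $(j,\tau)$. All narrow posterior means are then at distance at least $D/2$ from $v_0$. By Chebyshev's inequality, these posteriors give mass at most $16/L^2$ to the ball of radius $D/4$ around $v_0$.

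If $(j,\tau)$ is not narrow, Lemma 2.2(c) shows that every ball of radius $\delta/L$ has mass at most $2/L$. In both cases, the mass of $\{v:\|v-v_0\|\le D/L^2\}$ tends to zero uniformly. Since $D/L^2=n^{-3/(14+2d)-o(1)}$, the theorem follows from (5). ∎

**Remark 4.1.** The supremum is taken after the data are observed. The theorem therefore covers the discrepancy principle of [25], marginal likelihood, and even a choice of $(j,\tau)$ that uses $f_0$. It also covers hyperpriors on $(j,\tau)$, whose posteriors are mixtures of the $\Pi_{n,j,\tau}$. The index $j$ may encode a grid of regularities, length scales and truncation levels. The dependence of $f_0$ on the collection is unavoidable, since a prior could be supported on the line through a given $v_0$.

**Proposition 4.1 (Sharpness).** Consider equation (3), and let $0<s<3/2$. There are centred Gaussian priors on $v$ whose posteriors for $f$ contract at rate $\epsilon_n(s)$ at every $f_0\in H^s(\mathcal O)$.

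*Proof.* Since $u_0\in H^2(\mathcal O)$, extension to $\mathbb R^d$ and (A2) show that $v_0=f_0-(u_0)_+\in H^s(\mathcal O)$. Put $\rho=n^{-1/(2s+4+d)}$ and $W=W_\rho$ with $k=1$. Let $q$ be the orthogonal projection of $v_0$ onto $W$. By Lemma 2.1(a), $\|v_0-q\|\lesssim\rho^s$. Moreover, for $\|h\|\le1$,
$$\langle\mathcal K(v_0-q),h\rangle\le\|v_0-q\|\operatorname{dist}(\mathcal Kh,W)\lesssim\rho^{s+2}.$$

Let $R$ be the orthogonal projection onto $\mathcal KW$, and take the prior on $W$ under which $\mathcal Kv\sim\mathcal N(0,R)$. The posterior of $\mathcal Kv$ is $\mathcal N(\frac n{n+1}RY_n,\frac1{n+1}R)$. Averaging over the data and the posterior, we obtain
$$\mathbb E\|\mathcal K(v-q)\|^2\lesssim\rho^{2s+4}+n^{-1}\rho^{-d}\lesssim\rho^{2s+4}.$$
Lemma 2.1(b) with $z=0$ gives $\mathbb E\|v-q\|^2\lesssim\rho^{2s}$. The claim follows from (5) and Markov's inequality. ∎

## 5 Conclusion

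We determined two limits on the recovery of a smooth source in a semilinear equation. If the non-linearity is only assumed to be $\gamma$-Hölder in $u$, the worst-case minimax exponent stops improving at smoothness $2\gamma/(1-\gamma)$. For the Lipschitz non-linearity $u_+$, the minimax rate does not saturate. However, centred Gaussian priors on $-\Delta u$ stop improving at smoothness $3/2$, whichever rule selects the scale and one of $\exp(n^{o(1)})$ covariances. The estimator of Proposition 3.1 avoids this second limit by using the equation when it fits the data.

Several questions remain open. We have not determined the logarithmic factor in Corollary 3.1. The construction in Theorem 3.1 uses dependence on $x$ and multiple solutions, and we do not know the exact worst-case exponent if either is excluded. We have also not treated the higher-order and parabolic equations of [25].

## Appendix A

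We state the results from the literature that are used above.

**(A1) Polynomial approximation** [9]. Let $s>0$, let $B$ be a ball of radius $\rho$, and let $g\in H^s(B)$. There is a polynomial $q$ of degree less than $s$ with $\|g-q\|_{L^2(B)}\le C(d,s)\rho^s|g|_{H^s(B)}$, where the right side contains the Sobolev–Slobodeckij seminorm.

**(A2) Truncation** [5]. If $0<s<3/2$ and $w\in H^s(\mathbb R^d)$ is real-valued, then $|w|\in H^s(\mathbb R^d)$.

**(A3) Gaussian inequalities** [11, Chapter 2]. Among balls of a given radius in a separable Hilbert space, a Gaussian measure gives the largest mass to the one centred at its mean. The supremum of a bounded separable centred Gaussian process with variances at most $\delta^2$ exceeds its expectation by more than $x\delta$ with probability at most $\exp(-x^2/2)$.

**(A4) Surface measure** [22, Chapter VIII]. The Fourier transform of the surface measure of the unit sphere satisfies, for some $c_d>0$ and as $|\xi|\to\infty$,
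$$\hat\sigma(\xi)=c_d|\xi|^{-(d-1)/2}\cos\big(|\xi|-(d-1)\pi/4\big)+O(|\xi|^{-(d+1)/2}).$$
For $d=1$, $\sigma$ is counting measure on $\{\pm1\}$.

**(A5) Assouad's lemma** [26, Chapter 2]. Let $(u_\sigma,f_\sigma)$ be indexed by $\sigma\in\{\pm1\}^m$. Suppose that $\|u_\sigma-u_{\sigma'}\|\le Cn^{-1/2}$ when $\sigma$ and $\sigma'$ differ in one coordinate, and that $\|f_\sigma-f_{\sigma'}\|^2\ge a^2\,\#\{i:\sigma_i\ne\sigma_i'\}$ for all $\sigma,\sigma'$. Then every estimator in model (1) satisfies $\max_\sigma\mathbb E_{u_\sigma}\|\hat f-f_\sigma\|\ge c\,a\sqrt m$, where $c>0$ depends only on $C$.

## Appendix B

*Proof of Lemma 3.1.* We add a strong force to the equation defined by $\mathcal G$. The force pushes towards $g$ near the origin and towards zero further out. It vanishes on the graph of every member of $\mathcal G$, which preserves compatibility. Constants in this proof depend only on $d$ and $\gamma$.

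**Step 1: a variational problem.** Put $\Lambda=C_1m^2H$, where $C_1\ge16$ is chosen below, and define
$$\delta(x,\xi)=\min_{(w,p)\in\mathcal G}|\xi-w(x)|^\gamma .$$
Let $\sigma:\mathbb R^d\to[-1,1]$ be continuous, equal to $-1$ on $Q(0.55)$ and equal to $1$ outside $Q(0.65)$. With $\bar\xi=\min(\xi_+,g(x))$, set
$$k(x,\xi)=c_{\mathcal G}(x,\bar\xi)+\Lambda\sigma(x)\delta(x,\bar\xi).$$
Let $\Omega=(-1,1)^d$. The function $k$ is bounded and continuous on $\overline\Omega\times\mathbb R$. It equals $0$ for $\xi\le0$ and $\Delta g(x)$ for $\xi\ge g(x)$.

By the direct method, the functional
$$\mathcal J(\phi)=\int_\Omega\Big(\tfrac12|\nabla\phi|^2+\int_0^{\phi(x)}k(x,\xi)\,d\xi\Big)dx$$
has a global minimiser $\phi\in H^1_0(\Omega)$. It solves $\Delta\phi=k(\cdot,\phi)$. Hence $\phi\in C^1(\Omega)$ and $\Delta\phi$ is continuous. Testing the equation with $\min(\phi,0)$ and with $(\phi-g)_+$ gives $0\le\phi\le g$. For every $(w,p)\in\mathcal G$, we then have on $\Omega$
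$$|\Delta\phi-\Delta w-p|\le|c_{\mathcal G}(\cdot,\phi)-c_{\mathcal G}(\cdot,w)|+\Lambda\delta(\cdot,\phi)\le2\Lambda|\phi-w|^\gamma. \tag{18}$$

It remains to show that $\phi=g$ on $Q(1/2)$ and that $\phi=0$ on the shell $0.7\le|x|_\infty\le0.8$. Once this is known, redefine $\phi$ to be zero outside $Q(0.7)$. Near every point the new function agrees either with the old one or with zero. Then (18) and $(0,0)\in\mathcal G$ give $2\Lambda$-compatibility on $\mathbb R^d$.

**Step 2: the local energy.** Fix a point $x_0$ and write $B_s=B(x_0,s)$ for $s\le1/20$. We treat two cases together.

- If $x_0$ lies in the shell, put $z=\phi$ and $V(x,t)=\int_0^tk(x,\xi)\,d\xi$.
- If $x_0\in Q(1/2)$, put $z=g-\phi$ and $V(x,t)=\int_{g(x)-t}^{g(x)}(\Delta g(x)-k(x,\xi))\,d\xi$.

In either case, define
$$\mathcal E(s)=\int_{B_s}\Big(\tfrac12|\nabla z|^2+V(x,z)\Big)dx .$$
Changing $z$ by an element of $H^1_0(B_s)$ changes $\mathcal J$ and $\mathcal E(s)$ by the same amount. In the second case this follows from integration by parts. So no such change can decrease $\mathcal E(s)$.

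Let $x\in B_{1/20}$ and $0\le t\le g(x)$. Let $I(x,t)$ be the integral of $\delta(x,\cdot)$ over the interval of length $t$ that appears in $V$. It is non-decreasing in $t$. On at least half of this interval, the distance to all of the at most $m$ numbers $w(x)$ is at least $t/(4m)$. Hence
$$I(x,t)\ge t^{1+\gamma}/(8m).$$
The value of $\sigma$ on $B_{1/20}$ and the Hölder bound on $c_{\mathcal G}$ give $|V-\Lambda I|\le Ht^{1+\gamma}\le\Lambda I/2$. With $\lambda=\Lambda/(16m)\ge1$, we conclude that
$$\lambda t^{1+\gamma}\le V(x,t)\le2\Lambda,\qquad V(x,t')\le3V(x,t)\quad\text{for }0\le t'\le t. \tag{19}$$

We have $0\le z\le1$ on $\Omega$, and $|\Delta z|\le2\Lambda$ by (18). For a cutoff $\zeta\in C_c^\infty(\Omega)$ equal to one on $Q(0.85)$,
$$\int\zeta^2|\nabla z|^2=-\int\zeta^2z\Delta z+\tfrac12\int z^2\Delta(\zeta^2)\lesssim\Lambda.$$
Therefore $\mathcal E(1/20)\le C_2\Lambda$.

**Step 3: decay of the energy.** Let $1/40\le s'<s\le1/20$. Take a Lipschitz function $0\le\eta\le1$ that vanishes on $B_{s'}$, equals one outside $B_s$ and satisfies $|\nabla\eta|\le1/(s-s')$. Comparing $z$ with $\eta z$ and using (19), we obtain
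$$\mathcal E(s)\le3\big(\mathcal E(s)-\mathcal E(s')\big)+(s-s')^{-2}\int_{B_s}z^2. \tag{20}$$

Fix $q>2$ such that $H^1$ embeds into $L^q$, and define $\mu\in(0,1)$ by $2=\mu(1+\gamma)+(1-\mu)q$. By (19), $z^2\le z^{1+\gamma}\le V/\lambda$. The Sobolev inequality therefore gives $\|z\|_{L^q(B_s)}^2\lesssim\mathcal E(s)$. By Hölder's inequality,
$$\int_{B_s}z^2\le\Big(\int_{B_s}z^{1+\gamma}\Big)^\mu\Big(\int_{B_s}z^q\Big)^{1-\mu}\le C_3\lambda^{-\mu}\mathcal E(s)^{1+\mu(1-\gamma)/2}. \tag{21}$$
The constants $C_2$ and $C_3$ do not depend on $C_1$.

Put $E_i=(3/4)^iC_2\Lambda$, and define decreasing radii by
$$s_0=1/20,\qquad(s_i-s_{i+1})^2=4C_3\lambda^{-\mu}E_i^{\mu(1-\gamma)/2}.$$
Since $\gamma<1$, the steps decay geometrically, and
$$\sum_i(s_i-s_{i+1})\lesssim(\Lambda^{1/2}/\lambda)^{\mu/2}\le(16C_1^{-1/2})^{\mu/2}.$$
Choose $C_1$ so large that this sum is at most $1/40$.

If $\mathcal E(s_i)\le E_i$, then (20) and (21) give $\mathcal E(s_{i+1})\le(\frac23+\frac1{12})E_i=E_{i+1}$. By induction, $\mathcal E(1/40)=0$. It follows from (19) that $z(x_0)=0$, as required. ∎
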